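# AN ANALYSIS OF HOW WELL THE STATES OF A GENERAL ALL OR NONE MODEL CAN PREDICT LEARNING

Claude

*Autonomous unpublished manuscript*

*In all-or-none data, the responses preceding an error say nothing about how many errors remain. The unobserved state of a Markov chain that generates such data may say a great deal. This paper finds the largest share of the variance of the remaining errors that a chain with N error states can explain throughout learning. The answer is exact for every N and every learning rate, cannot be raised by adding success states, and is attained by a unique process on the error states. For slow learning the unexplained share is about 4/N. The result also gives the optimal N state counter for a geometrically distributed count.*

The General All or None model (G. A. N.) of Greeno and Steiner [1964] has a state $\mathcal A$ entered after the last error, a state $\mathcal S'$ for earlier successes, and an error state $\mathcal E$. In this order, its transition matrix is

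$$(1)\qquad P=\begin{bmatrix}1&0&0\\ 0&1-w&w\\ u&(1-u)(1-v)&(1-u)v\end{bmatrix}.$$

We assume $0<u<1$ and $w>0$, and write $q=1-u$. An absorbing chain with $N$ error states, $M$ presolution success states and a specified initial vector is called a *G. A. N. chain* if its responses follow (1) from the first error on. Counted from any error, the number of errors that remain is then geometric, with mean $1/u$ and variance $q/u^2$, whatever responses came before.

Steiner and Greeno [1969] characterized the chains that satisfy (1) from every initial error state. In those chains all error states predict the same future responses. They also pointed out that membership can depend on the initial vector. A G. A. N. chain may therefore contain error states close to solution and others far from it, mixed so that the data show no progress at all. This suggests three questions. First, which predictions can the states of such a chain make? Second, how much of the variance in the remaining errors can $N$ states explain throughout learning? Third, can they do appreciably better on one selected error?

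It has long been known that gradual processes can produce all-or-none data [Restle, 1965]. The theory of weak lumpability decides when a function of a chain is Markovian [Kemeny & Snell, 1960; Gurvits & Ledoux, 2005; Crane, Gutiérrez, Russell, & Wildon, 2024], but does not give the bound sought here. The closest quantitative result is that of Aldous and Shepp [1987]. In discrete time it says that an absorption time with $N$ transient states and mean $h$ has variance at least $h^2/N-h$ [Telek, 2000; Olamaei et al., 2026]. Applied to each state separately, it bounds the unexplained variance $V$ by $u+u^2V\ge 2/(N+1)$. For slow learning and large $N$ this is half the true value, and for $N\ge 2/u$ it gives no information. The improvement below comes from the fact that the same $N$ states must serve all starting points at once.

The first two questions are answered exactly. The third is answered exactly for two broad classes of chains, and for all chains up to a factor that tends to one as $u\to0$ and $N\to\infty$.

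## Analysis of Forecasts in General All-or-None Models

### *Steady State Analysis*

Let $\pi$ be the distribution of the state on the first error, given that an error occurs. Let $R_{ij}$ be the probability that, after an error in $E_i$, there is a next error and it occurs in $E_j$. For a G. A. N. chain,

$$(2)\qquad R^n\to0,\qquad \pi R^n\mathbf 1=q^n\quad(n\ge0).$$

**Definition 1.** An *error chain* is a probability vector $\pi$ and a substochastic matrix $R$ satisfying (2). It is *steady* if $\pi R=q\pi$.

Every error chain comes from a G. A. N. chain, with any $v$ and $w$. Let $E_i$ move to $E_j$ with probability $vR_{ij}$, to a success state $S_j$ with probability $(1-v)R_{ij}$, and otherwise to a learned state. Let $S_j$ move to $E_j$ with probability $w$ and otherwise stay. Given the sequence of error states, the recurrence times are independent and distributed as in (1), and by (2) the number of errors is geometric.

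Start an error chain in a state $X$ drawn from $\pi$. Let $T$ be the number of errors, including the present one, and let $P_i$ be its distribution given $X=i$. The means $h_i$ of the $P_i$ are the unique solution of $h=\mathbf 1+Rh$. We call $Y=h_X$ the *forecast*. The variance it leaves unexplained is

$$(3)\qquad V(\pi)=E(T-Y)^2=\frac{1+q}{u^2}-\sum_i\pi_ih_i^2 ,$$

and the share it explains is $1-u^2V(\pi)/q$.

Given that a $k$th error occurs, its state has distribution $\pi^{(k)}=\pi R^{k-1}/q^{k-1}$, and $(\pi^{(k)},R)$ is again an error chain. Put

$$V_k=V(\pi^{(k)}),\qquad \bar V=\liminf_{n\to\infty}\frac{V_1+\cdots+V_n}{n}.$$

For a steady chain all these numbers coincide.

**Lemma 1.** For every error chain $(\pi,R)$ there is a steady chain $(\bar\pi,R)$ with $V(\bar\pi)=\bar V$. If the $P_i$ are linearly independent, then $\pi^{(k)}=\bar\pi$ for all $k$.

*Proof.* Let $a_n$ be the average of $\pi^{(1)},\dots,\pi^{(n)}$. Then

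$$a_nR-qa_n=q(\pi^{(n+1)}-\pi^{(1)})/n\to0.$$

Since (3) is affine in $\pi$, we can take for $\bar\pi$ the limit of a subsequence along which $V(a_n)\to\bar V$. Both $\sum\pi^{(k)}_iP_i$ and $\sum\bar\pi_iP_i$ are the geometric distribution with mean $1/u$, which gives the second statement. ∎

Write $x_+=\max(x,0)$ and

$$m(z)=E(Y-z)_+ .$$

This function is convex, and linear between consecutive values of $Y$. Also $EY^2=2\int_0^\infty m(z)\,dz$.

We use the following form of a theorem of Strassen [1965]. If $U$ and $U'$ take finitely many values, have equal means, and satisfy $E(U-z)_+\le E(U'-z)_+$ for all real $z$, then they have a joint distribution with $E(U'\mid U)=U$.

**Theorem 1.** A random variable $Y$ with finitely many values, all at least 1, is distributed as the forecast of a steady error chain if and only if

$$(4)\qquad m(0)=1/u,\qquad m(z+1)\le q\,m(z)\quad(z\ge0).$$

One state for each value of $Y$ then suffices.

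*Proof.* Suppose the chain is steady. Let $Y'$ be the forecast on the next error, with $Y'=0$ if there is none. Then $E(Y'\mid X)=Y-1$. Moreover, $Y'$ is zero with probability $u$ and is otherwise distributed as $Y$. By Jensen's inequality, for $z\ge0$,

$$(5)\qquad m(z+1)=E(Y-1-z)_+\le E(Y'-z)_+=q\,m(z).$$

Also $m(0)=ET=1/u$.

Conversely, assume (4). Let $Y'$ be zero with probability $u$ and otherwise distributed as $Y$. The variables $Y-1$ and $Y'$ are nonnegative with common mean $q/u$, so (4) and Strassen's theorem give a joint distribution with $E(Y'\mid Y)=Y-1$. Take the values $y$ of $Y$ as states, with

$$\pi_y=P(Y=y),\qquad R_{yy'}=P(Y'=y'\mid Y=y).$$

Then $\pi R=q\pi$, and $R^n\to0$ because $\pi$ is positive. The vector of values solves $h=\mathbf 1+Rh$, so $Y$ is the forecast. ∎

The extreme cases are sequential chains, of the kind called Coxian in the study of absorption times.

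**Definition 2.** Let $1\le d_j<1/u$ for $j<n$, and let $d_n=1/u$. The *ladder* with stages $d_1,\dots,d_n$ moves from state $j$ to state $j-1$ with probability $1/d_j$, and otherwise stays in $j$. Reaching 0 ends the errors. Its initial vector is

$$(6)\qquad \pi_j=ud_js_j=s_j-s_{j+1},\qquad s_j=\prod_{i<j}(1-ud_i).$$

A ladder is steady, since $(\pi R)_j=\pi_j-us_j+us_{j+1}=q\pi_j$. From state $j$, the count $T$ is a sum of independent geometric variables with means $d_1,\dots,d_j$. Its least possible value is $j$, so the $P_j$ are linearly independent. The forecasts are $z_j=d_1+\cdots+d_j$. With $z_0=0$, we have

$$(7)\qquad m(z_j)=\sum_{i>j}d_is_i=\frac{s_{j+1}}u,\qquad V=\sum_js_jd_j(d_j-1).$$

The next theorem shows that neither returning to earlier states nor skipping states can improve a steady forecast. The use of convex order follows O'Cinneide [1991], who compared a single absorption time with the Erlang distribution. Here the distribution of the absorption time is fixed, and the forecasts are compared.

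**Theorem 2.** For every steady error chain with $N$ states there is a ladder with at most $N$ states whose forecast $Y^\circ$ satisfies $E\phi(Y)\le E\phi(Y^\circ)$ for all convex $\phi$.

*Proof.* Put $z_0=0$. As long as $m(z_{j-1})>0$, let $y$ be the least value of $Y$ above $z_{j-1}$, and put

$$z_j=\max(z_{j-1}+1,\;y),\qquad d_j=z_j-z_{j-1}.$$

Each interval $(z_{j-1},z_j]$ contains a value of $Y$, so the construction stops at some $n\le N$, with $m(z_n)=0$. We claim that

$$(8)\qquad m(z_j)\le(1-ud_j)\,m(z_{j-1}).$$

If $d_j=1$, this is (4). If $d_j>1$, then $m$ is linear on $[z_{j-1},z_j]$, and (4) shows that its slope there is at most $-u\,m(z_{j-1})$. This proves (8).

It follows that $d_j<1/u$ for $j<n$ and that $d_n\le1/u$. Increase $d_n$ to $1/u$, which leaves $m(z_n)=0$, and let $m^\circ$ belong to the resulting ladder. By (7) and (8), $m(z_j)\le m^\circ(z_j)$ for every $j$. Between these points $m$ is convex and $m^\circ$ is linear, so $m\le m^\circ$ everywhere. The means are equal, and the conclusion follows from Strassen's theorem and Jensen's inequality. ∎

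It remains to find the best ladder. Define

$$(9)\qquad x_1=1,\qquad x_{n+1}=x_n-x_n^2/4 .$$

The sequence begins $1,\ 3/4,\ 39/64$. Since $4/x_{n+1}-4/x_n=1/(1-x_n/4)\to1$, it is asymptotic to $4/n$. (The numbers $1-x_n/2$ are the values in the optimal stopping problem of Moser [1956].) Let $\nu$ be the smaller of $N$ and the first index $n$ with $x_n\le2u$, and put

$$(10)\qquad W_N=\frac{x_\nu-u}{u^2}\;q^{\,N-\nu}.$$

**Theorem 3.** Every G. A. N. chain with $N$ error states, and any number of success states, has $\bar V\ge W_N$. Equality holds if and only if its error chain is, up to the numbering of states, the ladder with

$$(11)\qquad d_j=\max\Big(1,\ \frac{1+uW_{N-j}}2\Big)\quad(j<N),\qquad d_N=\frac1u .$$

In particular, $N$ error states can explain at least a share $\rho$ of the variance on every error if and only if $\rho\le1-u^2W_N/q$.

*Proof.* We first verify that $W_1=q/u^2$ and

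$$(12)\qquad W_{n+1}=\min_{1\le d\le1/u}\big[d(d-1)+(1-ud)W_n\big].$$

In terms of $\xi_n=u+u^2W_n$ and $a=ud$, this recursion reads

$$(13)\qquad \xi_1=1,\qquad \xi_{n+1}=\min_{u\le a\le1}\big[a^2+(1-a)\xi_n\big].$$

Its unique minimizer is $a=\max(u,\xi_n/2)$, which is less than 1. While $\xi_n>2u$, the recursion agrees with (9). Once $\xi_n\le2u$, it gives $W_{n+1}=qW_n$. Its solution is therefore (10), and the $W_n$ decrease strictly.

Removing the first stage $d$ of a ladder leaves a ladder, with unexplained variance $V'$, say. By (7),

$$V=d(d-1)+(1-ud)V'.$$

Induction with (12) shows that the least $V$ among ladders with at most $N$ states is $W_N$, and that only (11) attains it. Lemma 1, equation (3), and Theorem 2 with $\phi(y)=y^2$ now give $\bar V\ge W_N$.

Suppose equality holds, and consider the steady chain $(\bar\pi,R)$. The ladder supplied by Theorem 2 must be (11). The functions $m\le m^\circ$ have equal integrals over $[0,\infty)$, so they coincide. Thus the $N$ states have the distinct forecasts $z_1,\dots,z_N$ of this ladder, and $\bar\pi$ is the positive vector (6).

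For a ladder, $m(z_j+1)=q\,m(z_j)$ for every $j$. Hence (5) is an equality at every $z_j$. It follows that, from any given state, $Y'$ cannot take values strictly on both sides of any $z_j$. So $Y'$ is confined to two adjacent points among $z_0,\dots,z_N$. From state $i$ its mean is $z_i-1\in[z_{i-1},z_i)$, which determines row $i$ of $R$ to be that of the ladder. Finally, $\pi=\bar\pi$ by Lemma 1. ∎

*Example 1.* Let $u=.1$ and $N=3$. The optimal error chain is

$$R=\begin{bmatrix}11/15&0&0\\1/5&4/5&0\\0&1/10&9/10\end{bmatrix},\qquad \pi=(3/8,\ 5/16,\ 5/16).$$

A subject moves toward solution one stage at a time and can make a last error only in state 1. The three states forecast 3.75, 8.75 and 18.75 errors, and explain 43.4% of the variance. The responses nevertheless follow (1) exactly. Table 1 gives further values.

**TABLE 1**

Largest Share of Variance Explainable on Every Error

| $u$ | $N=2$ | $N=3$ | $N=4$ | $N=6$ | $N=10$ |
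|---|---|---|---|---|---|
| $\to0$ | .250 | .391 | .483 | .601 | .722 |
| .1 | .278 | .434 | .537 | .668 | .802 |
| .2 | .313 | .488 | .604 | .751 | .898 |
| .5 | .500 | .750 | .875 | .969 | .998 |

The solution has two ranges. Up to about $2/u$ states, every stage has random length, and the unexplained share is $(x_N-u)/q$. Beyond that point, each further state is best used for an exact countdown of the final errors, and multiplies the unexplained share by $q$.

### *Single Error Analysis*

Theorem 3 concerns an average over errors. A chain that is not steady might do better on one of them. For two classes of chains this is impossible.

**Theorem 4.** An error chain with $N$ states has $V_k\ge W_N$ for every $k$ if either

(A) the distributions $P_i$ are linearly independent, or

(B) the states can be ordered so that $R$ is triangular.

*Proof.* Case (A) follows from Lemma 1 and Theorem 3.

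For (B) we use the rearrangement of Cumani [1982], whose discrete version is in Bobbio, Horváth, Scarpa, and Telek [2003]. It suffices to take $k=1$. Put $d_i=1/(1-R_{ii})$, and renumber so that $d_1\le\cdots\le d_N$. Let $G_i$ be the geometric distribution with mean $d_i$. Given the set $I$ of states visited, $T$ has distribution $G_I$, the convolution of the $G_i$ for $i\in I$.

The generating function of $G_i$ at $z$ is $1/(1+d_iy)$, where $y=1/z-1$. Hence, if $i<j$, $i\notin I$ and $j\in I$,

$$G_I=\frac{d_i}{d_j}\,G_{(I\cup\{i\})\setminus\{j\}}+\Big(1-\frac{d_i}{d_j}\Big)G_{I\cup\{i\}} .$$

Both replacements increase $\sum_{l\in I}2^{-l}$, so repeated use of this identity ends with initial segments. Thus every $P_i$ is a mixture of the distributions $H_j=G_{\{1,\dots,j\}}$.

We may therefore introduce an index $X'$ such that $T$ has distribution $H_{X'}$ given $(X,X')$. The $H_j$ are linearly independent. They are the distributions of $T$ for the matrix that moves from $j$ to $j-1$ with probability $1/d_j$ and otherwise stays. This matrix and the distribution of $X'$ form an error chain satisfying (A). The pair $(X,X')$ therefore leaves variance at least $W_N$ unexplained, and so does $X$ alone. ∎

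For arbitrary chains we refine the martingale argument of Aldous and Shepp [1987].

**Lemma 2.** Let $z_1<\cdots<z_n$ be the distinct values of the $h_i$. Put $z_0=0$, $d_j=z_j-z_{j-1}$ and $s_j=P(Y\ge z_j)$. Then

$$(14)\qquad V(\pi)\ge\sum_js_jd_j(d_j-1)_+ .$$

*Proof.* Define $f(z_j)=\sum_{l\le j}d_l(d_l-1)_+$. Fix a state $i$, and choose $j$ with $z_{j-1}\le h_i-1<z_j$. Since $0\le h_i-z_j<1$, we have $f(h_i)=f(z_j)$. For each $y\in\{z_0,\dots,z_n\}$,

$$(15)\qquad f(h_i)-f(y)\le(z_j-y)(h_i-1-y).$$

Indeed, if $y\ge z_j$, the left side is nonpositive and the right side is nonnegative. If $y\le z_{j-1}$, the left side is at most $(z_j-y)(z_j-y-1)_+$, and $(z_j-y-1)_+\le h_i-1-y$.

Substitute the next forecast $Y'$ for $y$. Its mean from state $i$ is $h_i-1$, so

$$(16)\qquad f(h_i)-E\big(f(Y')\mid X=i\big)\le\operatorname{Var}(Y'\mid X=i).$$

Let $Y_1,\dots,Y_T$ be the successive forecasts, with $Y_{T+1}=0$. Then

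$$T-Y_1=\sum_{t\le T}(Y_{t+1}-Y_t+1).$$

The summands are bounded martingale differences and $ET<\infty$, so $V(\pi)$ is the expected sum of their conditional variances. Summing (16) along the path gives $V(\pi)\ge Ef(Y_1)$, which is (14). ∎

To use (14), the tail probabilities of $Y$ must be replaced by those of $T$. For $c>0$, let

$$\psi(s)=\begin{cases}2\sqrt{cs}-s,&0\le s\le c,\\ c,&s\ge c.\end{cases}$$

**Lemma 3.** For every error chain with $N$ states and every $c>0$, the variance $V=V(\pi)$ satisfies

$$(17)\qquad V+2\sqrt{cV}+Nc\ \ge\ \sum_{t\ge0}\psi(q^t).$$

*Proof.* For $d>0$ and $s\ge0$,

$$sd(d-1)_++c\ge d\,\psi(s).$$

If $d\le1$, this holds because $\psi\le c$. If $d\ge1$, it holds because $\psi(s)$ is the infimum of $s(d-1)+c/d$ over that range.

For a nonnegative variable $Z$, let $Z^*$ be its nonincreasing rearrangement on $(0,1)$, and put

$$\Psi(Z)=\int_0^\infty\psi\big(P(Z>z)\big)\,dz=\int_0^1Z^*(p)\,\psi'(p)\,dp .$$

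Lemma 2 gives $V+Nc\ge\Psi(Y)$, and the right side of (17) is $\Psi(T)$. It remains to prove that $\Psi(T)-\Psi(Y)\le2\sqrt{cV}$.

Note that $T^*=t$ on $(q^t,q^{t-1})$. Let

$$D_t=\int_0^{q^t}(T^*-Y^*)\,dp,\qquad g_t=D_t/q^t .$$

Because $Y$ is a conditional expectation of $T$, we have $D_0=0$ and $D_t\ge0$. The average of $T^*$ over $(0,q^t)$ is $t+1/u$, and that of $Y^*$ does not decrease with $t$. Hence $g_{t+1}-g_t\le1$. By the rearrangement inequality,

$$(18)\qquad \sum_{t\ge0}q^tg_t=\int_0^1T^*(T^*-Y^*)\,dp\le E\big[T(T-Y)\big]=V .$$

Let $b_t$ be the average of $\psi'$ over $(q^t,q^{t-1})$. Both $Y^*$ and $\psi'$ are nonincreasing. Chebyshev's integral inequality on each of these intervals, followed by summation by parts, gives

$$\Psi(T)-\Psi(Y)\le\sum_{t\ge1}b_t(D_{t-1}-D_t)\le\sum_{t\ge1}(b_{t+1}-b_t)D_t .$$

The average slope of $\sqrt s$ over $(q^t,q^{t-1})$ is $(1-\sqrt q)\,q^{-(t-1)/2}/u$. Since $2\sqrt{cs}-\psi(s)$ is concave,

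$$b_{t+1}-b_t\le2\sqrt c\,\kappa\,q^{-t/2},\qquad\text{where }\kappa=(1-\sqrt q)^2/u .$$

Therefore

$$(19)\qquad \Psi(T)-\Psi(Y)\le2\sqrt c\;\kappa\sum_tq^{t/2}g_t .$$

We have $0<V\le q/u^2$, the first inequality because $Y$ is bounded and $T$ is not. So there is a real $\tau\ge0$ with $\sum_tq^t(t-\tau)_+=V$. Put $e_t=g_t-(t-\tau)_+$. This sequence is nonnegative for $t\le\tau$ and nonincreasing for $t\ge\tau$, and $\sum q^te_t\le0$ by (18). Either it vanishes identically, or it is negative exactly from some index $t_0$ on. In the second case

$$\sum_t q^{t/2}e_t\le q^{-t_0/2}\sum_t q^te_t\le0.$$

In both cases,

$$\kappa\sum_tq^{t/2}g_t\le\kappa\sum_tq^{t/2}(t-\tau)_+\le\Big[\sum_tq^t(t-\tau)_+\Big]^{1/2}=\sqrt V .$$

For the second inequality, observe that both sides equal $q^{(\tau+1)/2}/u$ when $\tau$ is an integer. Between integers, the left side is linear in $\tau$ and the right side is concave. Substitution in (19) completes the proof. ∎

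**Theorem 5.** Every G. A. N. chain with $N$ error states satisfies, for every $k$,

$$(20)\qquad V_k\ \ge\ \Big(1-6\sqrt u-\frac4{\sqrt N}\Big)W_N .$$

Moreover, $W_N/A\to1$ as $u\to0$ and $N\to\infty$ in any manner, where

$$(21)\qquad A=\begin{cases}(4/N-u)/u^2,&N\le2/u,\\ q^{\,N-\lfloor2/u\rfloor}/u,&N>2/u.\end{cases}$$

*Proof.* We begin with the bound

$$(22)\qquad \xi_n\le4/n\qquad(n\le2/u).$$

It is clear for $n\le2$. For the inductive step, taking $a=2/n$ in (13) gives $\xi_{n+1}\le4(n-1)/n^2\le4/(n+1)$.

Now apply Lemma 3 to $(\pi^{(k)},R)$, writing $V=V_k$ and using $\sqrt q\ge1-u$.

*Case 1.* Assume $N\le2/u$. By (22), $W_N\le A$. With $\sqrt c=2/(Nu)\ge1$, inequality (17) becomes

$$u^2V\ge\frac4N\big(\sqrt q-u\sqrt V\big)-u .$$

Either $V\ge A$, or $u\sqrt V\le2/\sqrt N$. Since $4/N\le2u^2A$, both alternatives give

$$(23)\qquad V\ge\big(1-2u-4/\sqrt N\big)A .$$

*Case 2.* Assume $N>2/u$. Put $n=\lfloor2/u\rfloor$ and $c=q^{N-n}$, so that $A=c/u$. By (12), (22) and $n>(2-u)/u$,

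$$W_N\le cW_n\le c\,(4/n-u)/u^2\le(1+2u)A .$$

The right side of (17) is $(N-n)c+(1+2\sqrt q)c/u$. Hence $V+2\sqrt{cV}\ge(1-2u)A$. Either $V\ge A$, or $\sqrt{cV}\le A\sqrt u$. Both alternatives give

$$(24)\qquad V\ge\big(1-2u-2\sqrt u\big)A .$$

In each case the upper bound on $W_N$ and the lower bound on $V$ imply (20). Inequalities (23) and (24) also apply to the optimal ladder, for which $V=W_N$. This proves $W_N/A\to1$. ∎

Thus concentrating on one error brings no asymptotic advantage, however $N$ and $u$ are related. We have not determined whether the factor in (20) can be removed altogether. By Theorem 4, a chain with $V_k<W_N$ would need both a cycle through distinct error states and a linear dependence among the $P_i$.

## Application of the Analysis to Other Learning Statistics

Consider first the number $Z$ of trials from a given error to the last error. Under (1), $Z$ is a sum of $T-1$ recurrence times, independent of each other and of $T$. Their mean $\mu$ and variance $\sigma^2$ depend only on $v$ and $w$. Thus

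$$E\big[Z-\mu(T-1)\big]^2=\sigma^2q/u,\qquad \operatorname{Var}Z=\mu^2q/u^2+\sigma^2q/u .$$

By the triangle inequality, the root mean square error of the best forecast of $Z$ differs from $\mu\sqrt V$ by at most $\sigma\sqrt{q/u}$. For fixed $v$ and $w$, the explained shares for $Z$ and $T$ therefore differ by $O(\sqrt u)$, uniformly over chains. As $u\to0$, the largest share of the variance of $Z$ explainable on every error tends to $1-x_N$, even with an unlimited supply of success states.

Success states can, however, predict the length of the current run. Assume $v<1$ and $w<1$. Consider the run of successes after the first error, given that it is nonempty and ends in an error. Its length is geometric with mean $1/w$. Let $C$ be the transition matrix among the success states, and let $a_i$ be the probability of a further error from $S_i$. On the states with $a_i>0$, the conditioned run is a Markov chain with transition probabilities $C_{ij}a_j/a_i$, and it satisfies (2) with $w$ in place of $u$. Theorems 1–5 therefore apply, with $M$ in place of $N$ and the successes of the run in place of errors.

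This measures the difference between the two notions of a unitary class in Steiner and Greeno [1969]. If the success states satisfy the eigenvector condition of their Theorem 3, all give the same conditional distribution of run length, and none of the variance is explained. If the states are unitary only over the restricted set of vectors in their Theorem 4, the full share allowed by (10) can be explained. To attain it, take one error state, let it enter a ladder of success states in the proportions (6), and let the bottom of the ladder lead back to the error state.

For the four state models they examined, $M=2$. Two probability distributions are either equal or linearly independent, so Theorem 4 settles the matter on every trial of the run. If such a model satisfies (1), its two success states explain at most $1/[4(1-w)]$ of the variance of the remaining run length when $w\le1/2$, and at most $w$ when $w\ge1/2$. Both bounds are attained.

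## Application of Steady State Analysis to Counters

A probabilistic counter with $N$ states is a Markov chain $Z_1,Z_2,\dots$ that takes one step for each event. After $T$ events, the count is estimated from $Z_T$ alone. Such counters were introduced by Morris [1978], and Nelson and Yu [2022] determined, up to a constant factor, the number of bits needed for a given relative accuracy. Reversing time in Theorem 3 gives an exact optimum for squared error.

**Theorem 6.** Let $T$ be geometric with mean $1/u$ and independent of the counter. The least mean squared error over all counters with $N$ states and all estimates is $W_N$. It is attained by the counter that has $Z_1=1$ and moves from $j$ to $j+1$ with probability $(1-ud_j)/(qd_j)$, otherwise staying in $j$. Here the $d_j$ are given by (11), and the estimate in state $j$ is $d_1+\cdots+d_j$.

*Proof.* Let the counter have initial vector $\alpha$ and transition matrix $B$. The distribution of $Z_T$ is

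$$\pi=\sum_{t\ge1}uq^{t-1}\alpha B^{t-1},$$

so $\pi=u\alpha+q\pi B$. Discard the states with $\pi_i=0$, which are never visited, and put

$$R_{ij}=q\,\pi_jB_{ji}/\pi_i .$$

Then $\pi R=q\pi$, and row $i$ of $R$ sums to $1-u\alpha_i/\pi_i$. So $(\pi,R)$ is a steady error chain. The probability that it starts in $i$ and produces $t$ errors is

$$\pi_i\sum_j(R^{t-1})_{ij}\frac{u\alpha_j}{\pi_j}=uq^{t-1}(\alpha B^{t-1})_i=P(Z_T=i,\ T=t).$$

The least mean squared error for this counter is therefore $V(\pi)$, which is at least $W_N$ by Theorem 3. For the stated counter, the vector (6) solves $\pi=u\alpha+q\pi B$, and $R$ is the ladder (11). ∎
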